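# Optimal default policies in MDPs can be chaotic

Claude

*Autonomous unpublished manuscript*

**Abstract** The control information of a policy is its divergence from a default policy. For a fixed default, the best tradeoff between value and control information in a finite Markov decision process (MDP) is attained by a stationary policy. We let the default, which does not see the state, be optimized as well and change with time. Each step then costs the mutual information between state and action. We show that the optimal defaults of a two-action MDP can follow any dynamical system on a cube that is defined by integer polynomial equations. As a consequence, it is undecidable whether a periodic policy attains the long-run average optimum. Irregular behavior does not require fine tuning. In an open set of first-exit MDPs, almost every MDP has only chaotic optimal defaults, whose description at fixed accuracy grows linearly with time. For a set of MDPs of positive Lebesgue measure, the long-run average optimum is quasi-periodic and no eventually periodic policy attains it.

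## 1 Introduction

A basic fact about finite MDPs is that an environment whose rules never change can be controlled optimally by a rule that never changes. Rubin, Shamir and Tishby [14] showed that this survives a charge for information. Their controller pays for the divergence between its policy and a *default policy*, which the actuator follows when it receives no instructions. The resulting free energy obeys a Bellman equation with a unique solution.

In [14] the default is fixed and uniform. An agent that wants to save communication should choose the default too. We assume that the actuator cannot see the state but has a clock, so that it can follow a *schedule* of defaults. Under the best schedule, the control information of a step is the mutual information between state and action (Section 2). We ask what optimal behavior looks like under this cost.

In Section 3 we show that optimal schedules can reproduce exactly the orbits of any system of integer polynomial equations on a cube. Two actions and two reward values suffice, and one MDP works for every value of the tradeoff parameter. Section 4 gives examples and derives the undecidability of periodicity.

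Section 5 shows that irregular behavior survives perturbation of all the rewards and transition probabilities. Under the first-exit criterion of [14], chaos occurs almost everywhere in an open set of MDPs. Under the long-run average criterion, quasi-periodic optima occur on a set of positive measure, among MDPs whose transition probabilities are all positive.

The mutual information cost has been studied for stationary policies in [15, 10]. Tanaka, Sandberg and Skoglund [16] treat our objective over a finite horizon, show that it is not convex, and compute stationary points. The closest work is by Fox and Tishby [7], who found period doubling in a related, partially observed model and asked about periodicity and chaos in optimal control. Undecidability is known for agents that receive no information at all [12].

Related phenomena are known in other fields. Boldrin and Montrucchio [2] realize arbitrary smooth dynamics as optimal growth paths by choosing a utility function on a continuous state space. We borrow their use of heavy discounting in Theorem 2. When sequences over a finite alphabet are optimized, aperiodic optima exist [3], but periodic ones are generic [5] and are conjectured to have full measure [8]. Our Theorem 3 instead resembles the incommensurate ground states of the Frenkel–Kontorova model [1]. Its proof adapts the Lagrangian KAM method of Levi and Moser [11], which de la Llave [6] extended to long-range interactions.

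## 2 Preliminaries

Logarithms are natural. We write $\sigma$ for the shift of a sequence, and $C,c$ for positive constants that may change from line to line.

### *2.1 Markov decision processes*

An MDP has finite state and action sets $\mathcal S,\mathcal A$, rewards $R(s,a)<0$, transition probabilities $P_{s,a}(s')$ and an initial distribution. A policy is a sequence of rules $\pi_t(a|s)$. We consider two kinds of MDP.

A *first-exit* MDP has an additional absorbing state $s_{goal}$, at which all costs stop. For some $k$ and $\delta>0$, this state is reached within $k$ steps with probability at least $\delta$, from every state and under every policy.

A *mixing* MDP has no terminal state. For some state $\circ$, some $k$ and some $\delta>0$, the process is at $\circ$ after exactly $k$ steps with probability at least $\delta$, from every state and under every policy. Any MDP with strictly positive transition probabilities is mixing.

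Open sets and Lebesgue measure refer to the affine space of pairs $(P,R)$ in which each $P_{s,a}$ sums to one.

### *2.2 Control information with an optimized default*

A *schedule* is a sequence $\rho=(\rho_0,\rho_1,\dots)$ of distributions on $\mathcal A$. For a tradeoff parameter $\beta>0$, the free energy of the first $T$ steps is

$$F_T(\pi,\rho)=\mathbb E\sum_{t<T}\left[\log\frac{\pi_t(a_t|s_t)}{\rho_t(a_t)}-\beta R(s_t,a_t)\right],$$

where the sum stops on reaching $s_{goal}$. For a given policy, the best $\rho_t$ is the marginal distribution of $a_t$, and the expected logarithm is then $I(s_t;a_t)$. In a first-exit MDP both are conditioned on not having terminated. We write $F_T(\pi)$ for this minimum.

For a given schedule, the minimum over policies is found with the Bellman operator of [14],

$$[\mathcal B_{\rho_t}W](s)=-\log\sum_a\rho_t(a)\exp\Big[\beta R(s,a)-\sum_{s'}P_{s,a}(s')W(s')\Big],$$

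with $W(s_{goal})=0$. The minimum, $F_T(\rho)$, is the mean of $\mathcal B_{\rho_0}\cdots\mathcal B_{\rho_{T-1}}0$ under the initial distribution. The minimizing *Gibbs rule* is proportional to the terms of the sum over $a$. The derivative of $\mathcal B_{\rho_t}$ with respect to $W$ is the transition matrix of this rule.

In a first-exit MDP we minimize $F=\lim_TF_T$. A product of $k$ Bellman operators is a contraction. Hence the vectors $W_t=\lim_T\mathcal B_{\rho_t}\cdots\mathcal B_{\rho_T}0$ exist and are continuous in $\rho$ for the product topology, and their Gibbs rules attain $F(\rho)$. In a mixing MDP we minimize $\bar F=\limsup_TF_T/T$. *Optimal* always refers to these criteria.

The following facts, proved in the appendix, let us work with schedules in the mixing case too.

**Proposition 1.** *In a mixing MDP:*

1. *Policies and schedules have the same optimal value.*
2. *For every schedule of period $p$ there is a policy of period $p$ that is at least as good. For every policy that eventually has period $p$ there is a schedule of period $p$ that is at least as good.*
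3. *Some schedule of period $p$ is within $C/p$ of the optimum, where $C$ depends on the MDP and $\beta$.*

## 3 The dynamics of optimal schedules

Our constructions rest on one observation. Suppose the controller will be asked, at a random time, to produce one of two opposite outcomes. A good default makes the two outcomes equally likely. If the outcome depends on several actions, this requirement is a nonlinear equation between consecutive defaults.

### *3.1 Task MDPs*

Fix a length $r$, a number $\gamma\in(0,1)$ and a finite list of *tasks* $R_j:\mathcal A^r\to(-\infty,0)$. The states are an idle state $\circ$ and the pairs $(j,w)$, where $w$ is a word of fewer than $r$ actions.

From $\circ$, whatever the action, the process stays idle with probability $\gamma$. Otherwise it begins a uniformly chosen task, at $(j,\emptyset)$. During a task each action is appended to the word. When the word reaches length $r$, the reward is $R_j(w)$. The process then moves to $s_{goal}$ in the first-exit version, and to $\circ$ in the mixing version. All other steps have reward $-1$. In the mixing version we take $\gamma=1/2$, so that $k=r$ and $\delta=2^{-r}$ will do.

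Define

$$g(\rho_1,\dots,\rho_r)=-\operatorname{avg}_j\ \log\mathbb E\,e^{\beta R_j(a_1,\dots,a_r)},$$

where the actions $a_i\sim\rho_i$ are independent.

**Lemma 1.** *Let the process start from a mixture of the idle state and the beginning of a uniformly chosen task. Let $u_t$ be the probability that a task begins at time $t$. In the first-exit version,*

$$F(\rho)=\mathrm{const}+\sum_{t\ge0}u_t\,g(\rho_t,\dots,\rho_{t+r-1}).\tag{1}$$

*In the mixing version, uniformly in $\rho$,*

$$F_T(\rho)=\mathrm{const}\cdot T+\frac1{r+2}\sum_{t<T}g(\rho_t,\dots,\rho_{t+r-1})+O(1).\tag{2}$$

*Proof.* Transitions within a task are deterministic, so the Bellman recursion there is linear in $e^{-W}$, as in Section 3.3 of [14]. A task $j$ begun at time $t$ therefore contributes $\beta(r-1)-\log\mathbb E e^{\beta R_j}$, with actions drawn from $\rho_t,\dots,\rho_{t+r-1}$. An idle step contributes $\beta$. The starting times and identities of the tasks do not depend on the actions, so these contributions enter with fixed weights. This gives (1).

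In the mixing version, the position within the idle–task cycle is an irreducible aperiodic chain, and $u_t\to1/(r+2)$ geometrically. Tasks cut off at time $T$ contribute $O(1)$. This gives (2). ∎

The free energy of a schedule is linear in the initial distribution. We may therefore add *opening tasks*, entered only at time zero, and each adds its own term to (1).

### *3.2 Polynomial systems*

A *polynomial system* is a finite list of integer polynomials in $(y,y')\in[-1,1]^d\times[-1,1]^d$. An *orbit* is an infinite sequence $y_0,y_1,\dots$ in the cube whose consecutive pairs are common zeros of the list. An *initial condition* is a finite, possibly empty, list of integer polynomials required to vanish at $y_0$.

Let $\mathcal A=\{-1,+1\}$, and identify $\rho_t$ with its mean $x_t\in[-1,1]$. Choose $D,b\ge1$ so that every polynomial in the two lists has degree at most $D$, and the absolute values of its coefficients sum to at most $2^b$. Put $k=dD+b+1$ and $m=3k$.

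The *frame* of a point $y$ is a block of $m$ numbers. It consists of $k$ entries $+1$, then $k$ entries $-1$, then $k$ *slots*. The slots hold $D$ copies of each coordinate of $y$, followed by $b+1$ zeros. The *code* of an orbit is the concatenation of its frames.

Let $X$ be the set of all shifts of codes of orbits. It is compact for the metric $\operatorname{dist}(x,x')=\sum_t2^{-t}|x_t-x'_t|$.

**Theorem 1.** *Take a polynomial system and an initial condition satisfied by at least one orbit. From them one can compute two MDPs, each with two actions, rational probabilities and rewards in $\{-1,-2\}$, such that the following holds for every $\beta>0$.*

*(a) The first is a first-exit MDP. Its optimal schedules are exactly the codes of the orbits that satisfy the initial condition.*

*(b) The second is a mixing MDP. A schedule $x$ is optimal if and only if*

$$\frac1T\sum_{t<T}\operatorname{dist}(\sigma^tx,X)\to0.$$

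*In particular, it has a periodic optimal schedule if and only if the system has a periodic orbit.*

*Proof.* Take $r=3m$ and $\gamma=1/2$. For $f:\mathcal A^r\to\{-1,+1\}$, let *task $f$* have reward $-1$ when $f=1$ and $-2$ otherwise. Then

$$\mathbb Ee^{\beta R_f}=\tfrac12(e^{-\beta}+e^{-2\beta})(1+\vartheta\,\mathbb Ef),\qquad\vartheta=\tanh(\beta/2).$$

Up to constants, listing $f$ alone contributes $-\log(1+\vartheta\mathbb Ef)$ to $g$. This is smallest exactly when $\mathbb Ef=1$. Listing both $f$ and $-f$ contributes $-\log(1-\vartheta^2(\mathbb Ef)^2)$, which is smallest exactly when $\mathbb Ef=0$. We say that we *demand* $f$ in the first case and *balance* it in the second. Thus $g\ge g_*$ for a constant $g_*$, with equality exactly when all demands and balances are met.

*Finding the frames.* Consider the $m$-periodic pattern of $k$ plus signs, $k$ minus signs and $k$ free positions. Call a word in $\mathcal A^r$ *framed* if it agrees with some shift of this pattern, and call that shift its *phase*.

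Two phases that differ by $j\in\{1,\dots,m-1\}$ prescribe opposite signs somewhere in every period. Indeed, the shifted plus block meets the minus block if $j\le2k-1$, and the shifted minus block meets the plus block if $j\ge k+1$. Framed words of different phases therefore differ in at least three positions.

We demand that the word be framed. If a product distribution meets this demand, its support is a subcube of framed words. A subcube is connected by single flips, so all these words have the same phase. Hence the means $x_t$ equal the prescribed signs outside the slots. If the demand is met in every window, overlapping windows have consistent phases.

*Imposing the equations.* A framed word contains two consecutive complete frames. Call the actions in the last $b+1$ slots of its first complete frame the *coins*. We balance the following functions, each defined to be $1$ on unframed words.

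1. Each coin. This makes the coins fair.
2. For each two slots $i,i'$ of the first frame that belong to the same coordinate, the function equal to $a_i$ if the first coin is $+1$ and to $-a_{i'}$ otherwise. With fair coins its mean is $(x_i-x_{i'})/2$, so the copies agree.
3. For each polynomial $q$ of the system, the following function. Write $q$ as a sum of at most $2^b$ monomials with coefficients $\pm1$, allowing repetition. The first $b$ coins select an index. If it names a monomial, output that monomial evaluated on actions, using a distinct slot of the first frame for each factor from $y$ and of the second frame for each factor from $y'$. Otherwise output the last coin.

With fair coins and equal copies, independence shows that the third function has mean $2^{-b}q(y,y')$. Consequently, $g=g_*$ in every window of a sequence in $X$. Conversely, if $g=g_*$ in every window of $x$, then $x$ is the code of an orbit from its first complete frame on, and $\sigma^mx\in X$.

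For (a), add opening tasks that demand a framed word beginning with a complete frame, and that balance the polynomials of the initial condition as in item 3. Start with equal probabilities in the idle state, a uniform ordinary task or a uniform opening task. Every $u_t$ is then positive. The codes of the orbits that satisfy the initial condition minimize all terms of the free energy simultaneously, and no other schedule does.

For (b), equation (2) shows that $x$ is optimal exactly when the time average of $g-g_*$ tends to zero. This is equivalent to the same statement for $H(\sigma^tx)$, where

$$H(x)=\sum_t2^{-t}\big(g(x_t,\dots,x_{t+r-1})-g_*\big).$$

The continuous function $H$ vanishes on $X$, and $H(x)=0$ implies $\sigma^mx\in X$. By compactness, for every $\varepsilon>0$ there is a $C_\varepsilon$ with

$$H(x)\le\varepsilon+C_\varepsilon\operatorname{dist}(x,X),\qquad \operatorname{dist}(\sigma^mx,X)\le\varepsilon+C_\varepsilon H(x).$$

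This proves the characterization. A periodic schedule satisfies it exactly when it lies in $X$, which gives the last claim. ∎

## 4 Examples

Take the equation $y'=2y^2-1$, a form of the logistic map, with $3y_0=1$. Theorem 1(a) gives a first-exit MDP with a unique optimal schedule. Its $n$-th frame carries the value $\cos(2^n\arccos\frac13)$.

Next regard $y\in[-1,1]^2$ as a complex number, and take $|y|^2=1$ and $5y'=(3+4i)y$. The multiplier is not a root of unity, so there is no periodic orbit. Theorem 1(b) and Proposition 1 give a rational two-action mixing MDP in which no eventually periodic policy is optimal, for any $\beta>0$.

The last example encodes a machine as a piecewise affine map, a standard device [9].

**Corollary.** *Fix any $\beta>0$. No algorithm decides whether a given two-action mixing MDP with rational data has a periodic optimal policy.*

*Proof.* It is undecidable whether a two-counter machine halts from empty counters [13]. Represent the current instruction by a rational coordinate, and a counter of value $n$ by a coordinate $y=2^{-n}$. An increment is $2y'=y$. A successful zero test is $y'=y=1$. A decrement is $y'=2y$, which is possible inside the cube only if $n\ge1$.

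Add a complex coordinate $w$ with $|w|^2=1$, which every ordinary step multiplies by $(3+4i)/5$. Let the halting instruction restart the machine from its initial configuration with $w'=1$.

Each branch is a conjunction of polynomial equations, which we express by a sum of squares. The product of these sums defines a polynomial system, and the run from the initial configuration is an orbit. If the machine halts, this orbit is periodic. Conversely, a periodic orbit must contain a restart, because of $w$. It then follows the machine from its initial configuration to the next restart, so the machine halts. Now apply Theorem 1(b) and Proposition 1. ∎

## 5 Robustness

Theorem 1 relies on exact identities. We now allow every reward and transition probability to be perturbed.

We use three actions, identified with the points $e_a=4e^{2\pi ia/3}$ of $\mathbb R^2=\mathbb C$. A default is identified with its mean $x=\sum_a\rho(a)e_a$. It ranges over a triangle $\Delta$ whose inscribed circle has radius 2. All tasks have length $r=2$ and rewards of the form

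$$\beta R_j(a,a')=\log\Big(1+\tfrac1{50}\,\mathbf s_j\cdot\varphi(e_a,e_{a'})\Big)-1.\tag{3}$$

Here $\varphi$ is a vector-valued map, real-affine in each argument. The vectors $\mathbf s_j$ span its target space and sum to zero. In both cases below $|\mathbf s_j\cdot\varphi|\le33$ on $\Delta^2$, so the rewards are well defined and negative. Then

$$g(x,x')=1-\operatorname{avg}_j\log\Big(1+\tfrac1{50}\,\mathbf s_j\cdot\varphi(x,x')\Big).$$

By Jensen's inequality $g\ge1$, with equality exactly when $\varphi(x,x')=0$.

### *5.1 Chaos*

We measure chaos by the growth of description length, following Brudno [4]. A *decoder* is any map from binary strings to finite sequences of defaults. A string *describes* $\rho_0,\dots,\rho_{T-1}$ if it decodes to $T$ defaults whose probabilities are all correct to within $0.01$.

**Theorem 2.** *For every $\beta>0$ there is a nonempty open set of first-exit MDPs, with 16 nonterminal states, three actions and a fixed initial distribution, that has the following property. Fix any decoder. For almost every MDP in the set and all sufficiently large $T$, no string of at most $T/2$ bits describes the first $T$ defaults of an optimal schedule.*

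One decoder describes every asymptotically periodic schedule with $O(\log T)$ bits. Almost every MDP in this set therefore has no such optimal schedule.

The MDPs are perturbations of the following family $M_\alpha$, $\alpha\in[0,1]$. Take the first-exit task MDP with a small $\gamma$, the three cube roots of unity as the $\mathbf s_j$, and

$$\varphi(x,x')=x'\bar x-x.$$

For $x\ne0$, the equation $\varphi=0$ says that $x'=x/\bar x$, which doubles the angle of $x$.

Add three opening states, each lasting one step and leading to $s_{goal}$. Their rewards are given by (3) with $e^{i\alpha}$ in place of $e_a$. Start in a uniform opening state with probability $1-\gamma$, at the beginning of a uniform task with probability $\gamma(1-\gamma)$, and idle with probability $\gamma^2$. There are $1+3+9+3=16$ states. Lemma 1 gives

$$F(x)=\mathrm{const}+(1-\gamma)\sum_{t\ge0}\gamma^tg(x_{t-1},x_t),\qquad x_{-1}=e^{i\alpha}.\tag{4}$$

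We show in the appendix that exponential sensitivity to $\alpha$ survives perturbation.

### *5.2 Quasi-periodicity*

In a first-exit problem, late defaults are used with small probability. The average criterion gives all times equal weight. A perturbation can then accumulate indefinitely and lock the optimum to a cycle. The next theorem shows that it often does not.

**Theorem 3.** *Fix $\beta>0$. Among the MDPs with 17 states, three actions and strictly positive transition probabilities, a set of positive Lebesgue measure has the following properties. For each of them there are an analytic simple closed curve $h:\mathbb R/2\pi\mathbb Z\to\Delta$ and an angle $\omega$, with $\omega/2\pi$ irrational, such that:*

1. *The schedules $x_t=h(\theta+t\omega)$ are optimal.*
2. *A schedule is optimal if and only if the time average of the squared distance from $(x_t,x_{t+1})$ to the curve $\{(h(\theta),h(\theta+\omega))\}$ tends to zero.*
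3. *For some $c>0$ and all $p$, every policy that eventually has period $p$ misses the optimum by at least $cp^{-6}$.*

Here we perturb the mixing task MDPs $M_\lambda$, $\lambda\in[1,2]$, given by

$$\varphi(x,x')=\big(x'-Q_\lambda x,\ \ x'\cdot Q_\lambda x-1\big)\in\mathbb R^3,$$

where $Q_\lambda$ is the rotation by $\lambda$. The $\mathbf s_j$ are the four vectors in $\{\pm1\}^3$ whose entries have product $1$. There are $1+4+12=17$ states. The equation $\varphi=0$ says that $|x|=1$ and $x'=Q_\lambda x$. The proof is in the appendix.

## 6 Discussion

With a fixed default, an information cost leaves the classical structure of an MDP intact. Once the default is optimized over time, the optimum of a finite MDP with constant rules can rotate irrationally, behave chaotically, or run a counter machine. The first two behaviors occur on sets of positive measure, under the average and first-exit criteria respectively.

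These results concern exact optima. In a mixing MDP, Proposition 1 shows that cycles of length $p$ come within $C/p$ of the optimal value. The results also assume an actuator that has a clock and no memory of its past actions.

We do not know whether the average criterion can force every optimal schedule to have positive entropy, or whether robust chaos is possible under that criterion.

# Appendix

## *Fading memory*

We allow defaults and the parameters $M=(P,R)$ to take complex values, keeping their sums equal to one. The Bellman operator is holomorphic near every real point at which the probabilities are nonnegative.

**Lemma 2.** *Let $Y$ and $\mathcal M$ be compact sets of real points. Let $H(z,y,M)\in\mathbb C^N$ be holomorphic near $\mathbb R^N\times Y\times\mathcal M$ and real on that set. Suppose that, for some norm, some $k$ and some $\kappa_0<1$, every composition of $k$ maps $H(\cdot,y_i,M)$ with $y_i\in Y$ and $M\in\mathcal M$ has derivative of norm at most $\kappa_0^k$ at every real $z$.*

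*Fix $\kappa\in(\kappa_0,1)$ and a real ball $Z$. For $z_0$, the $y_i$ and $M$ in small complex neighborhoods of $Z$, $Y$ and $\mathcal M$, the iterates $z_{i+1}=H(z_i,y_i,M)$ are holomorphic and uniformly bounded, with*

$$\|\partial z_i/\partial z_0\|\le C\kappa^i,\qquad\|\partial z_i/\partial y_j\|\le C\kappa^{i-j}\quad(j<i).$$

*By shrinking the neighborhoods, the iterates can be kept arbitrarily close to a fixed real ball.*

*Proof.* By contraction, the real iterates stay in a fixed ball. On a small complex neighborhood of this ball and of the data, the $k$-step derivative has norm at most $\kappa^k$. Compare complex data with real data at distance at most $\varepsilon$. While the complex iterates remain in that neighborhood, their distance $d_i$ from the real ones satisfies $d_{i+k}\le\kappa^kd_i+C\varepsilon$. For small $\varepsilon$, induction gives $d_i\le C'\varepsilon$ for all $i$. The derivative bounds follow from the chain rule. ∎

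## *Proof of Proposition 1*

Let $\tilde{\mathcal B}_\rho W=\mathcal B_\rho W-[\mathcal B_\rho W](\circ)$. It acts on vectors with $W(\circ)=0$, with norm $\max_{s,s'}|W(s)-W(s')|$. A product of $k$ transition matrices has all entries of column $\circ$ at least $\delta$, so it contracts this norm by $1-\delta$. Lemma 2 therefore applies. Define

$$\ell^{(n)}(\rho_0,\dots,\rho_n)=[\mathcal B_{\rho_0}\tilde{\mathcal B}_{\rho_1}\cdots\tilde{\mathcal B}_{\rho_n}0](\circ),\qquad\ell^{(-1)}=0.$$

Then

$$|\ell^{(n)}-\ell^{(n-1)}|\le C\kappa^n\tag{5}$$

for defaults and parameters in complex neighborhoods that do not depend on $n$.

The limits $\ell=\lim\ell^{(n)}$ and $W_t=\lim_n\tilde{\mathcal B}_{\rho_t}\cdots\tilde{\mathcal B}_{\rho_{t+n}}0$ are bounded and continuous in the schedule. They satisfy $\mathcal B_{\rho_t}W_{t+1}=W_t+\ell(\sigma^t\rho)$. Bellman operators commute with adding constants and are nonexpansive in the maximum norm. Hence

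$$F_T(\rho)=\sum_{t<T}\ell(\sigma^t\rho)+O(1),\tag{6}$$

uniformly in $\rho$. By telescoping, the policy that uses the Gibbs rule of $W_{t+1}$ at time $t$ attains the right side of (6) up to $O(1)$. It has period $p$ if $\rho$ does.

Conversely, the action marginals of a policy form a schedule that is at least as good as the policy. If the policy eventually has period $p$, mixing makes these marginals converge to a sequence of period $p$. By (6), that sequence has the same $\bar F$. This proves the first two claims.

Finally, (6) shows that the sum of $\ell$ over any $p$ consecutive times is at least $\min F_p-C$. Repeating a minimizer of $F_p$ gives a sum of at most $\min F_p+C$ per period. ∎

## *Proof of Theorem 2*

We consider $M_\alpha+\Xi$ with $\alpha\in(0,1)$. Here $\Xi$ ranges over a nonempty open set of small perturbations that make all transition probabilities positive and keep the rewards negative. Since $\alpha$ affects only rewards, one such set serves for all $\alpha$. We first fix a small $\varepsilon$, then $\gamma$, and then the size of $\Xi$. Write $\nabla_1g,\nabla_2g$ for the gradients of $g$ in its two arguments.

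*The gradient.* For a schedule $x$, let $\mu_t(s)$ be the probability of state $s$ at time $t$ under its Gibbs rules, and put $m_t=\mu_t/\mu_t(\circ)$. By the chain rule, $\partial F/\partial x_t$ is a positive multiple of

$$\Gamma_t=\frac{\gamma^2}{1-\gamma}\sum_sm_t(s)\,\frac{\partial}{\partial x_t}[\mathcal B_{x_t}W_{t+1}](s).$$

For $\Xi=0$ we have $\mu_t(\circ)=\gamma^{t+2}$, and (4) gives

$$\Gamma_t=\nabla_2g(x_{t-1},x_t)+\gamma\nabla_1g(x_t,x_{t+1}).$$

We apply Lemma 2 twice, with $\mathcal M=\{M_\alpha:\alpha\in[0,1]\}$ and $\kappa=1/4$. In $M_\alpha$ the probability of surviving three steps is at most $\gamma$. So the lemma applies to the backward recursion for $W_t$ once $\gamma<4^{-3}$.

The forward recursion is $m_{t+1}=m_tP_t/(m_tP_t)(\circ)$. Here $P_t$ is the Gibbs transition matrix, a function of $(x_t,W_{t+1})$. In $M_\alpha$ the denominator is $\gamma$. Moreover $m_{t+2}$ does not depend on $m_t$, since $m_t(\circ)=1$ and all other mass terminates within two steps. So the lemma applies here too.

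Combining the two, $\Gamma_t$ is bounded and $|\partial\Gamma_t/\partial x_u|\le C2^{-|t-u|}$, uniformly on a complex neighborhood of $\mathcal M$. By Cauchy's estimates in $M$, passing from $M_\alpha$ to $M_\alpha+\Xi$ changes each of $\Gamma_t$, $\partial_\alpha\Gamma_t$ and $2^{|t-u|}\partial\Gamma_t/\partial x_u$ by $O(|\Xi|)$. For small $\gamma$ and then small $\Xi$, we obtain on $\Delta^{\mathbb N}$

$$\Gamma_t=\nabla_2g(x_{t-1},x_t)+q_t,\qquad|q_t|,\ |\partial_\alpha q_t|\le\varepsilon,\quad|\partial q_t/\partial x_u|\le\varepsilon2^{-|t-u|}.\tag{7}$$

From here on, constants depend only on $g$.

*Optimal schedules double the angle.* For $\frac12\le|x|\le\frac32$, the function $g(x,\cdot)$ is uniformly strongly convex on $\Delta$, with minimum at $x/\bar x$. An optimal schedule satisfies $\Gamma_t\cdot(y-x_t)\ge0$ for all $y\in\Delta$. Take $y=x_{t-1}/\bar x_{t-1}$. Strong convexity and induction from $x_{-1}$ give

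$$|x_t-x_{t-1}/\bar x_{t-1}|\le C\varepsilon.$$

Thus every $x_t$ is interior and $\Gamma_t=0$. Write $\theta_t=\arg x_t$. By the implicit function theorem, the pair

$$\zeta_t=\big(|x_t|-1,\ \ \theta_t-2\theta_{t-1}\bmod2\pi\big)$$

is a fixed smooth function of $(x_{t-1},q_t)$ that vanishes when $q_t=0$. Its derivative in $x_{t-1}$ is therefore $O(\varepsilon)$.

*Sensitivity.* Fix $\Xi$. Let $x,x'$ be optimal for $\alpha,\alpha'$, and suppose one string describes the first $T$ terms of both. Put $d_t=|x_t-x'_t|$ for $t\ge0$ and $d_{-1}=|\alpha-\alpha'|$. Then $d_t\le0.2$ for $0\le t<T$. Let

$$A=\sup_{t\ge-1}d_t(3/2)^{T-t}<\infty.$$

By (7), for $0\le t<T$,

$$|\zeta_t-\zeta'_t|\le C\varepsilon\Big(d_{-1}+\sum_{u\ge-1}2^{-|t-u|}d_u\Big)\le C\varepsilon A(2/3)^{T-t}.$$

Let $-1\le t\le T-2$. The difference of angles at time $t$ is at most $1$, so doubling it does not wrap around the circle. It is therefore half the difference at time $t+1$, up to an error $|\zeta_{t+1}-\zeta'_{t+1}|$. The difference of radii is at most $|\zeta_t-\zeta'_t|$, and is zero for $t=-1$. All points lie within $C\varepsilon$ of the unit circle, so

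$$d_t\le0.6\,d_{t+1}+C\varepsilon A(2/3)^{T-t}\le(0.9+C\varepsilon)A(2/3)^{T-t}.$$

For $t\ge T-1$ we have $d_t(3/2)^{T-t}\le C$. With $\varepsilon$ small this gives $A\le\max(0.95A,C)$. Hence $A\le C$ and

$$|\alpha-\alpha'|\le C(2/3)^T.$$

*Counting.* Let $\mathcal E_T$ be the set of MDPs in the open set $\mathcal O=\{M_\alpha+\Xi\}$ for which some string of at most $T/2$ bits describes the first $T$ terms of an optimal schedule. It is closed in $\mathcal O$, because $F$ is jointly continuous and the space of schedules is compact.

For fixed $\Xi$, the set $\{\alpha:M_\alpha+\Xi\in\mathcal E_T\}$ has measure at most $C\,2^{T/2}(2/3)^T$, which is summable in $T$. By the Borel–Cantelli lemma and Fubini's theorem, for almost every $\alpha$ the set $\limsup\mathcal E_T$ is null within the open set $\{M_\alpha+\Xi\}_\Xi$. A countable dense set of such $\alpha$ gives a cover of $\mathcal O$. ∎

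## *Proof of Theorem 3*

Choose $c_0>0$ so small that the compact set

$$\Omega=\big\{\omega\in[\tfrac54,\tfrac74]:\ |e^{in\omega}-1|\ge c_0n^{-2}\text{ for all }n\ge1\big\}$$

has positive measure. Let $\eta$ be small. We consider $M_\lambda+\Xi$ with

$$\omega\in\Omega,\qquad|\lambda-\omega|\le\eta,\qquad|\Xi|<\eta^2,$$

where $\Xi$ ranges over the open set of perturbations that make all transition probabilities positive. Constants below do not depend on $\eta,\omega,\lambda$ or $\Xi$. We treat $x$ as a vector in $\mathbb R^2$, complexified to $\mathbb C^2$ with the bilinear dot product.

Apply (2) to $M_\lambda$, and (5) and (6) to both $M_\lambda$ and $M_\lambda+\Xi$. Up to a positive factor, a constant per step and an error $O(1)$, the free energy of $M_\lambda+\Xi$ is $\sum_{t<T}\mathcal L(\sigma^tx)$, where

$$\mathcal L(x)=G(x_0,x_1)+\sum_{n\ge0}\psi_n(x_0,\dots,x_n),\qquad G=2500(g-1)=\tfrac12\varphi\cdot\varphi+O(|\varphi|^3).$$

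Here $\psi_n$ is a constant multiple of the change in $\ell^{(n)}-\ell^{(n-1)}$ caused by $\Xi$. It is holomorphic on $U^{n+1}$, for a fixed complex neighborhood $U$ of $\Delta$. Cauchy's estimates in $M$ give

$$|\psi_n|\le C\eta^2\kappa^n,\qquad|\partial_\lambda\psi_n|\le C\kappa^n.\tag{8}$$

After shrinking $U$, the same bounds hold for each partial derivative of order at most three in the $x_i$. All the series below therefore converge, even with polynomial weights in $n$.

Let $N(\theta)=(\cos\theta,\sin\theta)$. At the zero $(N(\theta),N(\theta+\lambda))$ of $G$, give the two points tangential displacements $\xi,\xi_+$ and radial displacements $\nu,\nu_+$. The Hessian of $G$ is

$$(\xi_+-\xi)^2+(\nu_+-\nu)^2+(\nu_++\nu)^2=(\xi_+-\xi)^2+2\nu^2+2\nu_+^2.\tag{9}$$

For a closed curve $h$, let $\mathbf h(\theta)=(h(\theta+j\omega))_{j\ge0}$ and define

$$\Lambda(\theta)=\mathcal L(\mathbf h(\theta)),\qquad p_j(\theta)=\frac{\partial\mathcal L}{\partial x_j}(\mathbf h(\theta)),\qquad q_j(\theta)=p_j(\theta)\cdot h'(\theta+j\omega),$$

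$$E(\theta)=\sum_{j\ge0}p_j(\theta-j\omega),\qquad\Pi(\theta)=\sum_{j\ge1}\sum_{i=0}^{j-1}q_j(\theta-i\omega).$$

The function $E$ is the first-order cost of moving one default. The mean of $\Pi$ is the first-order cost of changing the rotation speed. Since $\Lambda'=\sum_jq_j$, telescoping gives

$$\Pi(\theta)-\Pi(\theta-\omega)=\Lambda'(\theta)-E(\theta)\cdot h'(\theta).\tag{10}$$

In particular, $E\cdot h'$ always has mean zero.

Write $|f|_w$ for the supremum of a periodic holomorphic function on the strip $|\operatorname{Im}\theta|<w$. Fix $w_0$ so that $N$ maps the closed strip of width $w_0$ into $U$. Let $\mathsf Sf(\theta)=f(\theta+\omega)$ and $\mathsf D=\mathsf S-1$. A star denotes the transpose for $\int fg$, so $\mathsf S^*=\mathsf S^{-1}$.

If $f$ has mean zero, Fourier series show that each of the equations $\mathsf D\xi=f$ and $\mathsf D^*\xi=f$ has a solution of mean zero with

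$$|\xi|_{w-d}\le Cd^{-3}|f|_w.\tag{11}$$

**Proposition 2.** *For every $\Xi$ and $\omega\in\Omega$ there are $\lambda$ with $|\lambda-\omega|\le\eta$ and a real-analytic curve $h$ with $|h-N|_{w_0/2}\le C\eta^2$, such that $E=0$ and $\Pi$ has mean zero.*

*Proof.* We first solve $E=0$ for every $\lambda$ in the interval by Newton's method, starting from $h=N$.

For points of radii $r_1,r_2$ whose angles differ by $\lambda+\alpha$,

$$\tfrac12\varphi\cdot\varphi=\tfrac12(r_1^2+r_2^2-2r_1r_2\cos\alpha)+\tfrac12(r_1r_2\cos\alpha-1)^2.\tag{12}$$

At $r_1=r_2=1$ and $\alpha=\omega-\lambda$, the radial derivatives of (12) are $O(\eta^2)$, and the two angular derivatives cancel in $E$. The cubic part of $G$ and the $\psi_n$ also contribute $O(\eta^2)$. So initially $|E|_{w_0}\le C\eta^2$.

Suppose now that $w\le w_0$ and that $|h-N|_w+|h'-N'|_w$ is below a small fixed constant. The derivative of $E$ with respect to $h$ is an operator $L=\sum_{m\in\mathbb Z}A_m\mathsf S^m$, whose matrix coefficients decay exponentially. Symmetry of second derivatives gives $L^*=L$. Replacing $h$ by its translates gives $Lh'=E'$.

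Let $J$ be the matrix with columns $h'$ and $N$; its inverse is bounded. Denote the upper-left, lower-left and lower-right entries of the coefficient of $\mathsf S^m$ in $J^\top LJ$ by $a_m,b_m,d_m$. The two identities give

$$a_{-m}=\mathsf S^{-m}a_m,\qquad\sum_ma_m=h'\cdot E',\qquad\sum_mb_m=N\cdot E'.$$

Write $\mathsf S^m-1=\mathsf T_m\mathsf D$, where $\mathsf T_m$ is a signed sum of $|m|$ powers of $\mathsf S$. Then

$$J^\top LJ=\begin{pmatrix}\mathsf D^*&0\\0&1\end{pmatrix}K\begin{pmatrix}\mathsf D&0\\0&1\end{pmatrix}+\begin{pmatrix}h'\cdot E'&N\cdot E'\\N\cdot E'&0\end{pmatrix},\tag{13}$$

where

$$K=\begin{pmatrix}\mathsf a&\mathsf b^*\\\mathsf b&\mathsf d\end{pmatrix},\qquad\mathsf a=-\sum_{m\ge1}\mathsf T_m^*a_m\mathsf T_m,\qquad\mathsf b=\sum_mb_m\mathsf T_m,\qquad\mathsf d=\sum_md_m\mathsf S^m.$$

For $h=N$, $\lambda=\omega$ and $\Xi=0$, formula (9) gives $K=\operatorname{diag}(1,4)$. By (8), in general $K$ is within $1/10$ of this operator in the norm induced by $|\cdot|_w$.

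We drop the last matrix in (13) and solve the Newton equation. By (10) and (11), we can solve $\mathsf D^*f=-h'\cdot E$. Put

$$(z,\nu)=K^{-1}(f+\tau,\,-N\cdot E),$$

with the constant $\tau$ chosen so that $z$ has mean zero. This is possible because the first component of $K^{-1}(1,0)$ is within $1/9$ of $1$. Finally solve $\mathsf D\xi=z$, and put $v=\xi h'+\nu N$. By (11) and Cauchy's estimate,

$$|v|_{w-2d}\le Cd^{-6}|E|_w,\qquad|v'|_{w-3d}\le Cd^{-7}|E|_w.$$

The error of $h+v$ consists of the dropped term, of size $Cd^{-1}|E|_w|v|_{w-2d}$, and a Taylor remainder, of size $C|v|_{w-2d}^2$. It is therefore at most $Cd^{-12}|E|_w^2$ on the strip of width $w-3d$.

Use $d=2^{-i}w_0/12$ at step $i\ge0$. The widths stay above $w_0/2$, and the errors satisfy $\varepsilon_{i+1}\le C2^{12i}\varepsilon_i^2$. Each term of the sequence $C2^{12(i+1)}\varepsilon_i$ is then at most the square of the previous one. For small $\eta$, the corrections and their derivatives sum to $O(\eta^2)$, which also maintains the smallness assumption. The limit is real on the real axis and solves $E=0$. It is continuous in $\lambda$, because each step is continuous and the convergence is uniform.

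For this solution, (8) and (12) give

$$\operatorname{mean}\Pi=\sum_jj\operatorname{mean}q_j=\omega-\lambda+O(\eta^2).$$

The signs at $\lambda=\omega\pm\eta$ are opposite, so the mean vanishes at some $\lambda$ between them. ∎

Fix $\omega,\lambda,h$ as in Proposition 2. For each point of $\Delta$, choose a nearest point on the curve. Any schedule can then be written as

$$x_t=h(\theta_t)+n_t,\qquad\theta_{t+1}=\theta_t+\omega+v_t\pmod{2\pi},$$

with $n_t\perp h'(\theta_t)$ and $|v_t|\le\pi$. Put $\epsilon_t^2=|n_t|^2+v_t^2$, and let $\bar\Lambda$ be the mean of $\Lambda$.

**Proposition 3.** *For every schedule,*

$$c\sum_{t<T}\epsilon_t^2-C\ \le\ \sum_{t<T}\big(\mathcal L(\sigma^tx)-\bar\Lambda\big)\ \le\ C\sum_{t<T}\epsilon_t^2+C.$$

*Proof.* Call a quantity *negligible* if its absolute value is at most $C\eta\sum_{t<T}\epsilon_t^2+C$. Expand $\mathcal L(\sigma^tx)$ around $\mathbf h(\theta_t)$. The displacement in coordinate $j$ is

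$$\delta_{t,j}=n_{t+j}+h'(\theta_t+j\omega)\sum_{i<j}v_{t+i}+O\Big(\big(\textstyle\sum_{i<j}|v_{t+i}|\big)^2\Big),$$

and $|\delta_{t,j}|\le C\sum_{i\le j}\epsilon_{t+i}$.

*First-order terms.* These are $\sum_{t,j}p_j(\theta_t)\cdot\delta_{t,j}$. Along the curve $\varphi=O(\eta)$, so $|p_j|+|p_j'|\le C\eta\kappa^j$.

In the coefficient of $n_{t+j}$, replace $\theta_t$ by $\theta_{t+j}-j\omega$. In the coefficient of $v_{t+i}$, replace it by $\theta_{t+i}-i\omega$. The errors for given $t,j$ total at most $C\eta\kappa^j(\sum_{i\le j}\epsilon_{t+i})^2$, so their sum is negligible. Collecting the coefficients of each $n_t$ and $v_t$ gives, up to bounded end terms,

$$\sum_{t<T}\big[E(\theta_t)\cdot n_t+\Pi(\theta_t)v_t\big]=\sum_{t<T}\Pi(\theta_t)v_t.$$

*Zeroth-order terms.* Since $\Pi$ has mean zero, it has a periodic antiderivative $u$. By (10), $\Lambda(\theta)-\bar\Lambda=u(\theta)-u(\theta-\omega)$. Hence

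$$\sum_{t<T}(\Lambda(\theta_t)-\bar\Lambda)=\sum_{t<T}\big[u(\theta_t)-u(\theta_t+v_t)\big]+O(1).$$

As $|\Pi'|\le C\eta$, this equals $-\sum_{t<T}\Pi(\theta_t)v_t$ up to a negligible error. It cancels the first-order terms.

*Remainders.* By (8), the Taylor remainders of the $\psi_n$ have a negligible sum. The remainder of $G$ involves the displacement $\delta=(\delta_{t,0},\delta_{t,1})$ and is at most $C|\delta|^2$. We claim that it is also at least $c|\delta|^2$.

For $|\delta|$ below a small fixed constant this follows from (9). Indeed, the tangential component $\xi$ of $\delta_{t,0}=n_t$ is $O(\eta^2)|n_t|$, and (9) is positive definite on $\xi=0$.

For larger $|\delta|$, the value $G(x_t,x_{t+1})$ is bounded away from zero, uniformly for small $\eta$. Otherwise a limit as $\eta\to0$ would give a zero of $G$ with $\delta\neq0$. But the zeros are the pairs $(N(\theta),N(\theta+\lambda))$, at which the limiting $\delta$ vanishes. The value and gradient of $G$ at the expansion point are $O(\eta)$, so the claim follows.

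It remains to compare $|\delta|$ with $\epsilon_t$. By the choice of nearest points, $|h(\theta_{t+1})-h(\theta_t+\omega)|\le2|\delta_{t,1}|$. The curve is $C^1$-close to the unit circle, so

$$c\,\epsilon_t\le|\delta|\le C(\epsilon_t+\epsilon_{t+1}).$$

For small $\eta$, the remainder of $G$ absorbs all the negligible terms. ∎

Proposition 3 shows that a schedule is optimal exactly when the time average of $\epsilon_t^2$ tends to zero. This gives claim 1. The distance in claim 2 lies between $c\epsilon_t$ and $C(\epsilon_t+\epsilon_{t+1})$, which gives that claim.

For a schedule of period $p$ we have $\sum_{t<p}v_t\equiv-p\omega\pmod{2\pi}$. Thus $|\sum_{t<p}v_t|\ge c_0p^{-2}$, and the average of $v_t^2$ is at least $c_0^2p^{-6}$. Proposition 1 now gives claim 3. We still have to show that these MDPs have positive measure.

**Proposition 4.** *Fix $\Xi$. If Proposition 2 assigns $\lambda$ to $\omega$ and $\tilde\lambda$ to $\tilde\omega$, then $|\omega-\tilde\omega|\le C|\lambda-\tilde\lambda|$.*

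*Proof.* Let $x_t=h(t\omega)$ and $\tilde x_t=\tilde h(t\tilde\omega)$ be optimal schedules for the two costs $\mathcal L$ and $\tilde{\mathcal L}$. Express $\tilde x$ in the coordinates $\theta_t,n_t,v_t$ of the curve $h$, and put $B^2=\limsup_T\frac1T\sum_{t<T}\epsilon_t^2$. Both curves are within $O(\eta^2)$ of $N$, so $\theta_t=t\tilde\omega+O(\eta^2)$. The average of $v_t$ is therefore $\tilde\omega-\omega$, and $|\omega-\tilde\omega|\le B$.

Let $\chi=\mathcal L-\tilde{\mathcal L}$, and let brackets denote time averages. Proposition 3 and the optimality of $\tilde x$ give

$$cB^2\le\langle\mathcal L\rangle_{\tilde x}-\langle\mathcal L\rangle_x\le\langle\chi\rangle_{\tilde x}-\langle\chi\rangle_x.$$

By (8), replacing $\chi(\sigma^t\tilde x)$ with $\chi(\mathbf h(\theta_t))$ changes its average by at most $C|\lambda-\tilde\lambda|B$. By (11), we can write

$$\chi(\mathbf h(\theta))=\langle\chi\rangle_x+u(\theta+\omega)-u(\theta),\qquad|u'|\le C|\lambda-\tilde\lambda|.$$

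After telescoping, the last two terms have the same average along $\theta_t$ as $u(\theta_t+\omega)-u(\theta_t+\omega+v_t)$. This is again at most $C|\lambda-\tilde\lambda|B$. Hence $cB^2\le C|\lambda-\tilde\lambda|B$. ∎

Let $\mathcal K$ be the set of pairs $(\Xi,\lambda)$ for which the conclusion of Proposition 2 holds with some $\omega\in\Omega$. It is relatively closed, by Montel's theorem and the compactness of $\Omega$.

For each $\Xi$, Proposition 4 exhibits $\Omega$ as a Lipschitz image of a subset of the section $\{\lambda:(\Xi,\lambda)\in\mathcal K\}$. Every such section therefore has positive measure. By Fubini's theorem, for some $\lambda$ the set $\{\Xi:(\Xi,\lambda)\in\mathcal K\}$ has positive measure. The corresponding MDPs $M_\lambda+\Xi$ establish Theorem 3. ∎
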